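# What Does an Under-Fitted Autoencoder Measure? An Exact Density Law for the Inlier-Memorization Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Several outlier detectors rely on the *inlier-memorization (IM) effect*: early in training, a network fits inliers better than outliers. We identify the quantity that these detectors measure. Consider a wide ReLU autoencoder of any depth, with all layers trained by gradient descent from a standard random initialization. Let its $n$ samples come from an arbitrary distribution on a $d$-dimensional manifold. For $1\ll\tau\ll n^{1+1/d}$, we prove that the reconstruction error of a sample $x$ after $\tau$ steps is asymptotically an explicit constant times $(\tau p(x))^{-3/(d+1)}$, times an independent chi-square factor. Here $p$ is the data density, on which no smoothness, cluster or separation condition is imposed.

As a consequence, the error averaged over initializations attains the Bayes-optimal AUROC against uniform contamination for every inlier distribution. This optimality fails at $\tau\asymp n^{1+1/d}$. A power of the same error estimates Hölder densities at the minimax rate. The law comes from the network forgetting its random initial output. If that output is set to zero, the ranking can be completely reversed.

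## 1 Introduction

Unsupervised outlier detection asks for a ranking of unlabeled samples in which the anomalous ones come first. One successful approach trains a network briefly on the contaminated data and ranks the samples by their losses [2, 3, 4]. It rests on the *inlier-memorization (IM) effect*, the observation that the losses of inliers fall first.

Kim and Kim [1] asked what drives this effect, how strong it is, and how long it lasts. They studied tight clusters with distant outliers, using a shallow autoencoder with a fixed decoder. In that setting, pairwise distances already reveal the outliers. The statistical question concerns the harder case in which inliers and outliers overlap. What does the loss of an under-fitted network estimate then, and could another score do better?

We answer this question for wide autoencoders in the kernel regime. With learning rate $\eta$, the error after $\tau$ steps obeys
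$$
\text{reconstruction error at }x\;\approx\;C_{d,L}\,\bigl(\eta\tau\,p(x)\bigr)^{-3/(d+1)} .
$$
The constant depends only on the intrinsic dimension $d$ and the depth $L$.

Section 2 discusses earlier work. Section 3 gives the setup and the results, Section 4 draws practical consequences, and Section 5 concludes. All proofs are in Appendix A. The contributions are the following.

- We prove the law at individual training samples for every distribution (Theorem 3.1). We deduce Bayes-optimal detection (Corollary 3.2) and rate-optimal density estimation (Theorem 3.4).
- We show that the window of optimal detection ends at order $n^{1+1/d}$ steps (Theorem 3.3).
- We show that the random initial output drives the law. On one data distribution, removing it changes the limiting AUROC from one to zero (Theorem 3.5).

## 2 Related Works

The IM effect was introduced with ODIM [2]. Later methods strengthen it by trimming the loss [3] or choose the stopping time without labels [4]. The analysis in [1] adapts the label-noise argument of [5], and Remark 3.2 discusses its hypotheses. Bouman and Heskes [6] show that autoencoders can reconstruct anomalies perfectly, so a guarantee must depend on how the network is trained.

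Wide networks follow linear dynamics governed by the neural tangent kernel [7, 8]. For piecewise constant densities on the circle, Basri et al. [10] showed that these dynamics are faster in denser regions.

The closest work is that of Velikanov and Yarotsky [11]. For smooth densities, infinite data and a target drawn from a random ReLU network, they derived the decay $t^{-3/(d+1)}$ of the *integrated* loss. Their localization argument displays the same dependence on the density as our law, so the exponent and the local picture are due to them. Chen, Li and Lin [12] showed that the roughness of the random initial function limits regression rates. Outlier detection needs control of individual samples under the empirical distribution. We obtain this control without regularity assumptions, up to the sharp time scale.

Two related pointwise results concern penalized estimators. They are Silverman's equivalent kernel for splines [13] and the asymptotics of population leverage scores at continuity points of a bounded density [14]. Random networks are also used deliberately to detect novelty [15], and Zanger et al. [16] identify that signal with the variance of a wide ensemble. Our proof gives the asymptotic value of this variance. Evaluating a detector against a uniform reference distribution follows [17].

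## 3 A Density Law for the Inlier-Memorization Effect

### 3.1 Preliminaries and Problem Setup

**Data Distribution.** Let $M$ be a smooth, compact, connected $d$-dimensional submanifold without boundary of the unit sphere in $\mathbb R^D$, with $d\ge1$. It may be the whole sphere, and the network does not know it. Bounded Euclidean data can be mapped into a sphere by an equal-area projection. Write $\mathrm{vol}$ for the volume on $M$ and $B(x,r)$ for geodesic balls.

The samples $x_1,\dots,x_n$ are independent draws from a Borel probability measure $\mu$ on $M$. For $\mu$-almost every $x$, the density
$$
p(x)=\lim_{r\to0}\frac{\mu(B(x,r))}{\mathrm{vol}(B(x,r))}\in(0,\infty]
$$
exists. It is infinite on the singular part of $\mu$, for example on atoms and lower-dimensional pieces.

The following model is used only for statements about detection.

**Assumption 3.1 (Uniform contamination).** Each sample is an outlier drawn from $Q$ with probability $\rho\in(0,1)$, and otherwise an inlier drawn from $P$. The measure $Q$ is uniform on a nonempty open set $\Omega\subset M$, and $P$ is any probability measure on $\Omega$.

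Let $\mathrm{AUROC}_n$ be the fraction of inlier–outlier pairs in the training set in which the outlier has the larger score, with ties counted as one half. Let $\mathrm{AUROC}^\star$ be the largest population value among all measurable scores, including those that use $P$ and $Q$.

**Model Setup.** The autoencoder has $L\ge1$ hidden layers of width $m$:
$$
g^1(x)=W^1\frac{(x,1)}{\sqrt2},\qquad g^{l+1}(x)=\sqrt{2/m}\;W^{l+1}\,\mathrm{relu}(g^l(x)),\qquad F(x)=g^{L+1}(x)\in\mathbb R^D .
$$
All weights start as independent standard Gaussians.

**Training via Gradient Descent.** All layers are trained by full-batch gradient descent on $\frac1{2n}\sum_i\|F(x_i)-x_i\|^2$, with a fixed learning rate $0<\eta\le 1/(2L+2)$. Given $J\ge1$ independently initialized networks, the score after $\tau$ steps is
$$
S_\tau(x)=\frac1{JD}\sum_{j=1}^J\|F^{(j)}_\tau(x)-x\|^2 .
$$

Limits are taken as $n\to\infty$ with $M,L,\eta$ fixed. The parameters $\tau$ and $J$ may depend on $n$. Throughout, the width satisfies $m\ge m_0(n,J)$, where the threshold from Lemma A.1 does not depend on $\mu$.

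### 3.2 Theoretical Analysis

Put $\gamma=3/(d+1)$ and $s=(d+1)/2$, and define
$$
\kappa=2^{d-3/2}\pi^{(d-3)/2}L(L+1)\,\Gamma(s),\qquad
C_{d,L}=\frac{L\,\Gamma(s)\,\Gamma(\gamma)}{\sqrt2\,\pi^{3/2}\,\Gamma(d/2)}\,(2\kappa)^{-\gamma}.
$$

**Theorem 3.1 (Density law).** *Let $\mu$ be arbitrary. Suppose that $\tau\to\infty$ and $\tau=o(n^{1+1/d})$. For each $i$ there is a variable $Z_i\sim\chi^2_{JD}/(JD)$, independent of the data, such that*
$$
(\eta\tau)^{\gamma}\,S_\tau(x_i)=C_{d,L}\;p(x_i)^{-\gamma}\,Z_i+o_P(1)\tag{1}
$$
*on the event $p(x_i)<\infty$. If $\mu\ge c\,\mathrm{vol}$ on an open set $\Omega$ for some $c>0$, then (1) also holds on the event $\{x_i\in\Omega,\ p(x_i)=\infty\}$, with $\infty^{-\gamma}=0$.*

**Corollary 3.2 (Bayes-optimal detection).** *Under Assumption 3.1, with $\tau$ as in Theorem 3.1,*
$$
\mathbb E\,\bigl|\mathrm{AUROC}_n-\mathrm{AUROC}^\star\bigr|\le\frac{2(d+1)}{(1-\rho)\sqrt{JD}}+o(1).
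$$
*In particular, if $J\to\infty$ at any speed, the score is asymptotically optimal for every inlier distribution.*

The upper end of the time window cannot be extended.

**Theorem 3.3 (End of the window).** *Under Assumption 3.1, suppose that $P$ has a density and $P\ne Q$. If $\tau\asymp n^{1+1/d}$, then for every sequence $J$,*
$$
\limsup_{n\to\infty}\mathbb E\,\mathrm{AUROC}_n<\mathrm{AUROC}^\star .
$$

Inverting (1) gives the density estimator $\widehat p(x)=(\eta\tau)^{-1}\bigl(C_{d,L}/S_\tau(x)\bigr)^{1/\gamma}$.

**Theorem 3.4 (Optimal rate).** *Let $d\ge2$, $0<\beta\le1$, $x\in M$ and $0<p_0<1/\mathrm{vol}(M)$. Take $\tau\asymp n^{(d+1)/(2\beta+d)}$ and $JD\ge n^{2\beta/(2\beta+d)}$. Then*
$$
|\widehat p(x)-p(x)|=O_P\bigl(n^{-\beta/(2\beta+d)}\bigr),
$$
*uniformly over densities with $p(x)\ge p_0$ and a given bound on the $\beta$-Hölder constant.*

This is the classical minimax rate for pointwise density estimation [18].

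The last result isolates the cause of the law. A *mirrored* network is $(F-F')/\sqrt2$, where $F$ and $F'$ have separate trainable weights with identical initial values. It has the same limiting tangent kernel as $F$, but its initial output is zero.

**Theorem 3.5 (Reversal without the random initial output).** *Let $M=\Omega$ be the whole sphere, and let $P$ be a point mass. Suppose that $\tau\to\infty$ and $\tau\le n^{1/6}$. For every sequence $J$, $\mathrm{AUROC}_n$ tends in probability to $1$ for standard networks and to $0$ for mirrored networks.*

These results address the three questions of [1].

- **(Cause.)** The residual is the sum of an unlearned part of the identity map and an unforgotten part of the initial function. The initial function is rough, and it is erased down to the spatial scale $(\eta\tau p(x))^{-1/(d+1)}$. What remains of it dominates the error. The proof gives the same law for any smooth target.
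- **(Strength.)** For large $J$, the ratio of the errors at $y$ and $x$ tends to $(p(x)/p(y))^{3/(d+1)}$. This ratio is independent of depth and is constant throughout the window.
- **(Persistence.)** Optimal detection holds after any diverging number of steps, until the erased scale reaches the sample spacing $n^{-1/d}$.

**Remark 3.1 (Scope).** The results concern wide networks without a bottleneck. We do not quantify the required width, and for large $d$ the asymptotic regime may begin late. We make no claim for $\tau\gg n^{1+1/d}$.

**Remark 3.2 (The guarantee in [1]).** The appendix hypotheses of [1] exclude the well-separated outliers to which its conclusion applies. In the notation of that paper, put $\nu=\varepsilon_c+\rho\varepsilon_o$ and $\ell=\|A\|B_1R_W$. The latter bounds the Lipschitz constant of every network considered there. The hypotheses imply $\delta>2\ell\varepsilon_o+4\nu$. The cluster-centered dynamics reconstruct each center to within $\nu+o(1)$, so $\ell\delta\ge\delta-2\nu>\delta/2$. Hence $\delta>\varepsilon_o\ge\|o_i\|$, whereas separation requires $\|o_i\|>\delta+2\varepsilon_c$. Our proofs do not use that result.

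## 4 Theory-Driven Guidelines

We report no experiments. Within the regime studied, the theorems suggest three guidelines.

**Stopping.** Consistency requires no tuning. The choice $\tau=n$ lies in the window for every dimension and distribution.

**Initialization.** The initial output should stay random, and the *losses* should be averaged over seeds. Averaging the reconstructions instead would cancel the leading term of the signal.

**Representations.** A small intrinsic dimension increases the exponent $3/(d+1)$. A large output dimension reduces the chi-square noise. When $D\gg d^2/(1-\rho)^2$, Corollary 3.2 shows that one network is already nearly optimal.

## 5 Concluding Remarks

For wide ReLU autoencoders, the early reconstruction error is a calibrated measure of data density. This explains the IM effect without a separation assumption and shows that, against uniform contamination, no score is asymptotically better. It remains open whether a similar law holds with feature learning or for likelihood-based models.

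## A Theoretical Studies

Section A.1 reduces the score to the norm of a signed measure. Section A.2 computes that norm for a constant density. Section A.3 compares the observed sample with a constant density, and its main step is a local estimate that assumes nothing about the data far from the point of interest. Section A.4 proves the results of Section 3.

We use the standard calculus of pseudodifferential operators [21]. Lemmas A.5 and A.6 adapt two classical methods from elliptic equations: commutators with weights, and Caccioppoli inequalities.

### A.1 Preliminaries and Technical Setup

Put
$$
t=\eta\tau,\qquad h=t^{-1/(d+1)},\qquad \mu_n=\frac1n\sum_i\delta_{x_i}.
$$
The window of Theorem 3.1 is equivalent to $h\to0$ and $nh^d\to\infty$. We always assume $h\le1$. Constants in $\lesssim$ may depend on $M,L,\eta$ and on the fixed parameters of the statement at hand. The pairing $\langle u,w\rangle=\int u\bar w\,d\mathrm{vol}$ is extended to distributions.

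#### A.1.1 Linear Dynamics

For $x,y\in M$, define angles by $\cos\varphi_0=(1+x\cdot y)/2$ and $\cos\varphi_{l+1}=\mathsf c(\varphi_l)$, where $\mathsf c(\varphi)=(\sin\varphi+(\pi-\varphi)\cos\varphi)/\pi$. The initial covariance and the tangent kernel are
$$
\Sigma(x,y)=\cos\varphi_L,\qquad K(x,y)=\sum_{l=0}^L\cos\varphi_l\prod_{j=l}^{L-1}\Bigl(1-\frac{\varphi_j}\pi\Bigr).
$$
For a finite measure $\nu$, let $T_\nu f=\int K(\cdot,y)f(y)\,d\nu(y)$. Let $F_0^\infty$ have independent centered Gaussian coordinates with covariance $\Sigma$, and define, coordinatewise,
$$
F^\infty_\tau-\mathrm{id}=(I-\eta T_{\mu_n})^\tau(F_0^\infty-\mathrm{id}).
$$
The next lemma is the standard kernel limit [7, 8], in the form that we need.

**Lemma A.1 (Wide networks).** *There is $m_0(n,J)$ with the following property. For $m\ge m_0$, any dataset and any further point $x$, the $J$ networks can be coupled with independent copies of $F^\infty$. With probability at least $1-1/n$, the outputs at $x,x_1,\dots,x_n$ then differ by at most $n^{-3}$ for all $\tau\le n^3$. The same holds for mirrored networks with $F_0^\infty=0$.*

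*Proof.* Fix $n,J$ and let $m\to\infty$. The initial tangent kernel tends in probability to $K(x,y)I_D$, at a rate independent of $x,y$. This is [8, Theorem 3.1], with polarization for vector outputs. Given the hidden layers, the initial output is exactly Gaussian, and its covariance tends to $\Sigma$ in the same sense [9]. Matrix square roots therefore couple the initial outputs.

We claim that the parameter gradient of an output coordinate $F_j(x)$ changes by $o_P(1)$, uniformly over any parameter ball of fixed radius. By rotation invariance the rate is independent of $x$.

The matrices $\sqrt{2/m}\,W^l$, $l\ge2$, have norm $O_P(1)$ and move by $O(m^{-1/2})$. Thus each $g^l$ has norm $O_P(\sqrt m)$ and moves by $O_P(1)$. Its initial coordinates are conditionally independent Gaussians with variance tending to one, so only $o_P(m)$ of them change sign.

Let $q^l=\partial F_j/\partial\,\mathrm{relu}(g^l)$ at initialization. Condition on $g^l$, $g^{l+1}$ and the later layers. Then $q^l$ is an isotropic Gaussian vector with coordinate variance $O_P(1/m)$, plus an $O_P(1)$ multiple of the unit vector along $\mathrm{relu}(g^l)$. Hence $\|q^l\|_4^4=O_P(1/m)$, and $q^l$ has norm $o_P(1)$ on the coordinates that change sign. Backward induction over the layers proves the claim.

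A fixed number of gradient steps stays in a ball of radius $O_P(1)$. By the claim, each step changes the outputs as the linear recursion does, up to $o_P(1)$. For mirrored networks, apply the claim to both copies. ∎

The coupling changes $\sqrt{S_\tau}$ by at most $n^{-3}$, which is negligible in every comparison below. We therefore work with $F^\infty$.

For a probability measure $\nu$ and a point $x$, define a signed measure $\omega$ by
$$
\int f\,d\omega=\bigl((I-\eta T_\nu)^\tau f\bigr)(x).
$$
Take $\nu=\mu_n$. Given the data, $F_\tau^\infty(x)-x$ has law $\mathcal N(b,VI_D)$, where $V=\langle\Sigma\omega,\omega\rangle$ and $b=-\int y\,d\omega(y)$. Consequently,
$$
\bigl|\sqrt{S_\tau(x)}-\sqrt{VZ}\bigr|\le\|b\|,\qquad Z\sim\chi^2_{JD}/(JD)\text{ independent of the data.}\tag{2}
$$

#### A.1.2 The Kernels as Elliptic Operators

We also write $K$ and $\Sigma$ for the integral operators with respect to $\mathrm{vol}$. Let $c_d=2^d\pi^{(d-1)/2}\Gamma(s)$ and $\kappa'=(d+1)Lc_d/(2\sqrt2\pi)$.

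**Lemma A.2 (Symbols).** *The operators $K$ and $\Sigma$ are positive, injective, classical pseudodifferential operators. Their principal symbols are $\kappa|\xi|^{-d-1}$ and $\kappa'|\xi|^{-d-3}$.*

*Proof.* Let $r=|x-y|\in[0,2]$. We have
$$
\varphi_0=2\arcsin(r/\sqrt8),\qquad \varphi_{l+1}=2\arcsin\Bigl(\varphi_l\sqrt{(1-\mathsf c(\varphi_l))/(2\varphi_l^2)}\Bigr).
$$
The radicand is analytic and positive on $[0,\pi/2]$. So every $\varphi_l$ is analytic in $r$, with $\varphi_l=r/\sqrt2+O(r^2)$. Since $\mathsf c(\varphi)=\cos\varphi+\varphi^3/(3\pi)+O(\varphi^5)$,
$$
K=L+1-\frac{L(L+1)}{2\sqrt2\pi}\,r+O(r^2),\qquad \Sigma=1-\frac{r^2}4+\frac{L}{6\sqrt2\pi}\,r^3+O(r^4).
$$
Even powers of $r$ are smooth on $M\times M$. In local coordinates, odd powers have expansions into terms homogeneous in the coordinate difference. Such kernels define classical operators, whose principal symbol is the Fourier transform of the leading singular term. On $\mathbb R^d\setminus\{0\}$, the transforms of $-|u|$ and $|u|^3$ are $c_d|\xi|^{-d-1}$ and $3(d+1)c_d|\xi|^{-d-3}$. This gives the stated symbols.

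Both $\mathsf c(\varphi)$ and $1-\varphi/\pi$ are power series in $\cos\varphi$ with nonnegative coefficients, infinitely many of them positive. After substituting $(1+x\cdot y)/2$, both kernels become power series in $x\cdot y$ with all coefficients positive. Their quadratic forms are thus nonnegative, and vanish only on functions whose moments all vanish. Such functions are zero. ∎

It follows that $A=K^{-1}$ is a positive elliptic operator of order $2s=d+1$, and
$$
\|w\|_A^2:=\langle Aw,w\rangle\asymp\|w\|_{H^s}^2,\qquad V\asymp\|\omega\|^2_{H^{-s-1}},\qquad \|b\|\lesssim\|\omega\|_{H^{-s-1}}.\tag{3}
$$
Off the diagonal, the kernel of an operator of this order satisfies
$$
|A(y,y')|\lesssim\mathrm{dist}(y,y')^{-2d-1}.\tag{4}
$$

The space $(H^s,\|\cdot\|_A)$ has reproducing kernel $K$. On it, $T_\nu$ is self-adjoint and nonnegative, with norm at most $(L+1)\nu(M)$. Also $|w(y)-w(y')|\lesssim\mathrm{dist}(y,y')^{1/2}\|w\|_A$. Averaging over $y'\in B(y,\ell)$ gives
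$$
|w(y)|\lesssim\ell^{1/2}\|w\|_A+\nu(B(y,\ell))^{-1/2}\|w\|_{L^2(\nu)}.\tag{5}
$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $r_*\le1$ be a small fraction of the injectivity radius. For $r\le r_*$, put $\chi_r(y)=\chi(\mathrm{dist}(x,y)/r)$.

**Lemma A.3 (Cutoffs).** *Uniformly in $x$ and $r\le r_*$, for $w,w'$ supported in $\overline{B(x,8r)}$,*
$$
\|\chi_rw\|_{H^{s-1}}\lesssim r\|w\|_{H^s},\qquad |\langle[A,\chi_r]w,w'\rangle|\lesssim r^{-1}\|w\|_{H^{s-1}}\|w'\|_{H^s}.
$$

*Proof.* Use normal coordinates at $x$ and set $W(u)=w(ru)$, $W'(u)=w'(ru)$. These functions are supported in a fixed ball, so $\|W\|_{H^j}\asymp r^{j-d/2}\|w\|_{H^j}$ for $j\ge0$. This gives the first bound.

Let $a(u,\xi)$ be the local symbol of $A$, including the volume density. After rescaling, the form of $A$ is $r^{d-2s}$ times the form with symbol $a_r(u,\xi)=r^{2s}a(ru,\xi/r)$. The symbols $(1-\chi(|\xi|))a_r$ are bounded in the class $S^{2s}$. Their commutators with $\chi(|u|)$ are therefore uniformly bounded from $H^{s-1}$ to $H^{-s}$. The symbols $\chi(|\xi|)a_r$ have uniformly bounded kernels and contribute $O(\|W\|_{L^1}\|W'\|_{L^1})$. Scaling back proves the second bound. ∎

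#### A.1.3 Resolvents

For $0\le\lambda\le\tau$ we have $|(1-\lambda/\tau)^\tau-e^{-\lambda}|\le1/\tau$. Hence
$$
\Bigl|\int f\,d\omega-(e^{-tT_\nu}f)(x)\Bigr|\lesssim h^{d+1}\|f\|_A .\tag{6}
$$
Let $\mathcal C$ be the upward contour formed by the rays $\arg z=\pm3\pi/4$, $|z|\ge1$, and the unit arc joining them through $1$. Then
$$
e^{-tT_\nu}f=\frac1{2\pi i}\int_{\mathcal C}e^zv_z\,dz,\qquad v_z=(z+tT_\nu)^{-1}f.\tag{7}
$$
Equivalently, $(zA+t\nu)v_z=Af$. Polynomial factors in $|z|$ are integrable against $|e^z|$ on $\mathcal C$.

We use the energy norms $\|w\|_\nu^2=\|w\|_A^2+t\int|w|^2d\nu$. Coercivity will follow from the elementary bound
$$
|z\alpha+\alpha'|\ge\cos(3\pi/8)\,(|z|\alpha+\alpha')\qquad(z\in\mathcal C,\ \alpha,\alpha'\ge0).\tag{8}
$$

### A.2 The Constant-Density Setting

In this section the measure is $\theta\,\mathrm{vol}$. All estimates are uniform for $\theta$ in compact subsets of $(0,\infty)$. Let $\omega^0=e^{-t\theta K}\delta_x$.

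**Lemma A.4 (The law for constant density).** *We have $\langle\Sigma\omega^0,\omega^0\rangle=C_{d,L}(t\theta)^{-\gamma}(1+O(h))$. For each smooth $f$, $\int f\,d\omega^0=O(h^{d+1})$.*

*Proof.* By Seeley's theorem [19], $\Lambda=(\kappa A)^{1/(d+1)}$ is a classical operator of order one with principal symbol $|\xi|$. Let $(\lambda_j,e_j)$ be its orthonormal eigenpairs. Hörmander's local Weyl law [20] states that, uniformly in $x$,
$$
N_x(\lambda):=\sum_{\lambda_j\le\lambda}|e_j(x)|^2=\frac{|\mathbb S^{d-1}|}{d(2\pi)^d}\lambda^d+O(1+\lambda^{d-1}).\tag{9}
$$
The operator $\Sigma-\kappa'\Lambda^{-d-3}$ has order $-d-4$. Therefore
$$
\langle\Sigma\omega^0,\omega^0\rangle=\int e^{-2t\theta\kappa\lambda^{-d-1}}\bigl(\kappa'\lambda^{-d-3}+O(\lambda^{-d-4})\bigr)\,dN_x(\lambda).
$$
Integrate by parts and substitute $\lambda=u/h$. Both error terms contribute $O(h^4)$. The main term is
$$
\frac{\kappa'|\mathbb S^{d-1}|}{(2\pi)^d}\int_0^\infty e^{-2t\theta\kappa\lambda^{-d-1}}\lambda^{-4}d\lambda
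=\frac{\kappa'|\mathbb S^{d-1}|\,\Gamma(\gamma)}{(2\pi)^d(d+1)(2t\theta\kappa)^\gamma}=C_{d,L}(t\theta)^{-\gamma}.
$$
For the second claim, $\|e^{-t\theta K}K(Af)\|_A\le(t\theta)^{-1}\|Af\|_A$. ∎

For $z\in\mathcal C$, let $G_x$ solve $(zA+t\theta)G_x=\delta_x$.

**Lemma A.5 (Decay of the Green function).**
$$
|G_x(y)|\lesssim|z|^{2d+3}\,h\,\bigl(1+\mathrm{dist}(x,y)/h\bigr)^{-2d-1}.
$$

*Proof.* By (5) and interpolation,
$$
\|w\|_\infty\lesssim h^{1/2}\|w\|_{\rm vol},\qquad \|w\|_{H^{s-j}}\lesssim h^j\|w\|_{\rm vol}\quad(0\le j\le s).
$$
By (8), $zA+t\theta$ is uniformly coercive for $\|\cdot\|_{\rm vol}$. Thus $\|G_x\|_{\rm vol}\lesssim h^{1/2}$ and $\|G_x\|_\infty\lesssim h$.

*Weighted bounds.* Let $u(y)=y-x\in\mathbb R^D$. For a multi-index $\alpha\neq0$ we have $u^\alpha\delta_x=0$, so
$$
(zA+t\theta)(u^\alpha G_x)=z\sum_{0\ne\alpha'\le\alpha}c_{\alpha\alpha'}A_{\alpha'}(u^{\alpha-\alpha'}G_x).
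$$
Here $A_{\alpha'}$ is an iterated commutator of $A$ with coordinate functions, of order $2s-|\alpha'|$. For $|\alpha'|\le2s$,
$$
|\langle A_{\alpha'}w,w'\rangle|\lesssim\|w\|_{H^{s-|\alpha'|/2}}\|w'\|_{H^{s-|\alpha'|/2}}\lesssim h^{|\alpha'|}\|w\|_{\rm vol}\|w'\|_{\rm vol}.
$$
Induction gives $\|u^\alpha G_x\|_{\rm vol}\lesssim|z|^{|\alpha|}h^{|\alpha|+1/2}$ for $|\alpha|\le d+1$. We deduce that, for $h\le r\le r_*$,
$$
\|G_x\|_{L^1}\lesssim|z|^{d+1}h^{d+1},\qquad \|(1-\chi_r)G_x\|_{\rm vol}\lesssim|z|^{d+1}h^{1/2}(h/r)^{d+1}.\tag{10}
$$
The first bound is Cauchy–Schwarz with weight $(1+|u|/h)^{d+1}$. For the second, write
$$
1-\chi_r=\sum_{|\alpha|=d+1}m_\alpha u^\alpha,\qquad m_\alpha=\frac{(1-\chi_r)u^\alpha}{\sum_{|\alpha'|=d+1}u^{2\alpha'}}.
$$
Then $|\nabla^km_\alpha|\lesssim r^{-d-1}h^{-k}$. A function whose $k$th derivatives are $O(h^{-k})$ is a bounded multiplier for $\|\cdot\|_{\rm vol}$, by the product rule and interpolation. This proves (10).

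*Pointwise bound.* Let $r=\min(\mathrm{dist}(x,y)/20,\,r_*/4)$, so $r\asymp\mathrm{dist}(x,y)$. We may assume $r\ge h$. Let $\psi$ be the cutoff $\chi_{4r}$ centered at $y$. Since $\psi(x)=0$, we have $(zA+t\theta)(\psi G_x)=z[A,\psi]G_x$. Hence
$$
G_x(y)=z\int G_y\,[A,\psi]G_x .
$$
Split each Green function into a near and a far part, using the cutoff of scale $r$ at its own pole. The function $\psi$ is constant within distance $2r$ of the support of either near part. So any term containing a near part involves $A$ only at distances at least $2r$. By (4), these three terms are at most a constant times $r^{-2d-1}\|G_x\|_{L^1}\|G_y\|_{L^1}$. The remaining term is at most a constant times the product of the energy norms of the far parts. Now apply (10). ∎

### A.3 From Constant Density to Observed Samples

#### A.3.1 A Local Estimate

The proof of the next lemma fixes a constant $\varepsilon_0=\varepsilon_0(M,L)\in(0,1)$.

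**Definition A.1 (Thickness).** Let $c>0$ and $0<r_1\le r_0\le r_*/4$. A measure $\nu$ is *$(c,r_1,r_0)$-thick at $x$* if $\nu(B(y,\varepsilon_0r))\ge cr^d$ for all $r\in[r_1,r_0]$ and $y\in B(x,8r)$.

**Lemma A.6 (Local size of the residual).** *Let $\nu$ be $(c,Rh,r_0)$-thick at $x$, with $R\ge1$, and let $\|f\|_{H^{s+1}}\le1$. For every $z\in\mathcal C$ and $r\ge h$, there is $w_r\in H^s$ equal to $v_z$ on $B(x,r)$ such that*
$$
\|w_r\|_\nu+r^{-1/2}\|w_r\|_\infty\lesssim|z|^{3/2}\,r .
$$
*The constant depends on $\nu$ only through $c,R,r_0$.*

*Proof.* In this proof, $C$ depends only on $M$ and $L$. Write $v=v_z$ and $\|w\|_*=\|w\|_{\nu/|z|}$. The equation is $(A+t\nu/z)v=Af/z$. Testing it against $v$ and using (8) gives $\|v\|_*\le C$. Put
$$
r_1=\max\Bigl\{Rh,\ \bigl(|z|/(c\varepsilon_0t)\bigr)^{1/(d+1)}\Bigr\}\lesssim|z|h,\qquad a(r)=\|\chi_rv\|_*,\qquad a_*=\sup_{r_1\le r\le r_*}\frac{a(r)}r .
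$$
The supremum is finite, and is taken to be zero if its range is empty. For $r_0\le r\le r_*$ we have $a(r)\le C_0r$, where $C_0$ depends only on $M,L,r_0$.

Hölder continuity gives $\|\chi_rv\|_\infty\le Cr^{1/2}a(r)$. Together with $\|v\|_\infty\le C$, this implies
$$
|v(y)|\le C(1+a_*)\,\mathrm{dist}(x,y)^{3/2}\qquad\text{if }\mathrm{dist}(x,y)\ge r_1.\tag{11}
$$

Now let $r_1\le r\le r_0$, and let $w$ be supported in $\overline{B(x,8r)}$. Apply (5) with $\ell=\varepsilon_0r$. Thickness and the choice of $r_1$ give $\|w\|_\infty\le C(\varepsilon_0r)^{1/2}\|w\|_*$. Put $\delta=\varepsilon_0^{1/(2s)}$. Interpolating between $L^2$ and $H^s$, we obtain
$$
\|w\|_{L^1}\le C\delta r^{d+1/2}\|w\|_*,\qquad\|w\|_{H^{s-1}}\le C\delta r\|w\|_* .\tag{12}
$$

The localized equation is
$$
(A+t\nu/z)(\chi_rv)=\chi_rAf/z+[A,\chi_r]v .
$$
Test it against $\chi_rv$ and split $v=\chi_{4r}v+(1-\chi_{4r})v$ in the commutator. This gives
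$$
a(r)^2\le C\Bigl(|\langle Af,\chi_r^2v\rangle|+|\langle[A,\chi_r]\chi_{4r}v,\chi_rv\rangle|+|\langle A(1-\chi_{4r})v,\chi_r^2v\rangle|\Bigr).
$$
We bound the three terms in turn.

1. Since $\|Af\|_{H^{1-s}}\le C$, Lemma A.3 bounds the first by $Cr\,a(r)$.
2. Lemma A.3 and (12) bound the second by $C\delta\,a(4r)a(r)\le C\delta a_*r\,a(r)$.
3. By (4), (11) and (12), the third is at most
$$
C\delta r^{d+1/2}a(r)(1+a_*)\int_{4r}^\infty u^{3/2}\,u^{-2d-1}\,u^{d-1}\,du\le C\delta(1+a_*)\,r\,a(r).
$$

Thus $a(r)/r\le C(1+\delta a_*)$. Choose $\varepsilon_0$ so that $C\delta\le1/2$. Then $a_*\le\max(2C,C_0)$.

Finally, given $r\ge h$, let $r'=\max(r,r_1)\lesssim|z|r$. Take $w_r=\chi_{r'}v$ if $r'\le r_*$, and $w_r=v$ otherwise. In both cases $\|w_r\|_*\lesssim r'$ and $\|w_r\|_\infty\lesssim r'^{3/2}$. Since $\|w_r\|_\nu\le|z|^{1/2}\|w_r\|_*$, the lemma follows. ∎

**Corollary A.7 (Crowded points).** *Let the probability measure $\nu$ be $(c,Rh,r_0)$-thick at $x$. If $0<\delta<1$ and $t\delta h\,\nu(B(x,\delta h))\ge1$, then*
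$$
\|\omega\|_{H^{-s-1}}\lesssim\delta^{1/2}h^{3/2}+h^{d+1},
$$
*with a constant independent of $\delta$.*

*Proof.* Apply (5) to $w_h$ with $\ell=\delta h$. This gives $|v_z(x)|\lesssim|z|^{3/2}\delta^{1/2}h^{3/2}$. Now use (6) and (7). ∎

#### A.3.2 Comparison with the Empirical Measure

For $\theta>0$, let
$$
\mathrm{osc}(r)=r^{-d}\,|\mu-\theta\,\mathrm{vol}|(B(x,r)).
$$
Call $x$ a *Lebesgue point* if $\theta=p(x)\in(0,\infty)$ and $\mathrm{osc}(r)\to0$ as $r\to0$. By the differentiation theorem, $\mu$-almost every point with finite density is a Lebesgue point. At such a point $\mathrm{osc}$ is bounded, and $\mu(B(x,r))\lesssim r^d$.

**Lemma A.8 (Thickness of the sample).** *Suppose that $x$ is a Lebesgue point, or that $\mu$ dominates a positive multiple of $\mathrm{vol}$ near $x$. There are $c,r_0,C>0$ with the following property. Put mass $1/n$ on each of at least $n/3$ independent draws from $\mu$. For each $r_1\le r_0$, the resulting measure is $(c,r_1,r_0)$-thick at $x$ with probability at least $1-C/(nr_1^d)$.*

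*Proof.* In either case there are $c',r_0$ such that $\mu(B(y,\varepsilon_0r/4))\ge c'r^d$ for $r\le r_0$ and $y\in B(x,16r)$. At a Lebesgue point, this holds because the mass differs from $\theta$ times the volume by at most $(17r)^d\mathrm{osc}(17r)$.

For each $r=2^kr_1\le r_0$, cover $B(x,16r)$ by $O(1)$ balls of radius $\varepsilon_0r/4$ centered in it. By Chebyshev's inequality, each receives mass at least $c'r^d/6$, except with probability $O(1/(nr^d))$. Sum over the balls and over $k$. Every ball required by Definition A.1 at a scale in $[r,2r)$ contains one of these covering balls. ∎

**Proposition A.9 (Comparison).** *Let $x$ be a Lebesgue point, $\theta=p(x)$ and $\nu=\mu_n$. Suppose that $h\to0$ and $nh^d\to\infty$. Both unconditionally and conditionally on $x_1=x$,*
$$
\|\omega-\omega^0\|_{H^{-s-1}}=O_P(h^{3/2}\Delta),\qquad
\Delta=\sum_{k\ge0}2^{-k(d-1/2)}\mathrm{osc}(2^kh)+(nh^d)^{-1/2}+h^{d-1/2}.
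$$

*Proof.* By Lemma A.8, $\mu_n$ is $(c,h,r_0)$-thick at $x$ with probability tending to one. Work on this event. Let $\|f\|_{H^{s+1}}\le1$ and $v_z^0=(z+t\theta K)^{-1}f$. Subtracting the equations for $v_z$ and $v_z^0$ gives
$$
v_z(x)-v_z^0(x)=-t\int G_x\,v_z\,d(\mu_n-\theta\,\mathrm{vol}).\tag{13}
$$
Let $r_k=2^kh$, $U_0=B(x,h)$ and $U_k=B(x,r_k)\setminus B(x,r_{k-1})$. In the rest of this proof, $\lesssim$ also hides a fixed power of $|z|$. By Lemmas A.5 and A.6,
$$
t|G_x|\lesssim h^{-d}2^{-k(2d+1)},\qquad|v_z|\lesssim r_k^{3/2}\qquad\text{on }U_k .
$$
Condition on $x_1=x$, and let $\mu'$ be the empirical measure of $x_2,\dots,x_n$. Decompose
$$
\mu_n-\theta\,\mathrm{vol}=(\mu-\theta\,\mathrm{vol})+\tfrac1n(\delta_x-\mu)+\tfrac{n-1}n(\mu'-\mu).
$$
On $U_k$, the first part contributes $\lesssim h^{3/2}2^{-k(d-1/2)}\mathrm{osc}(r_k)$ to (13). The second part contributes $\lesssim h^{3/2}/(nh^d)$ in total.

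For the third part we need a bound uniform in $v_z$, because $v_z$ depends on the sample. Give $H^s$ the Hilbert norm $\|w\|_{(k)}^2=\|w\|_A^2+|w(x)|^2/r_k$. Evaluation at any point of $U_k$ has dual norm $O(r_k^{1/2})$. Let $Y_k(z)$ be the dual norm of
$$
w\mapsto t\int_{U_k}G_x\,w\,d(\mu'-\mu).
$$
This functional is an average of independent centered elements of a Hilbert space. Hence
$$
\mathbb E\,Y_k(z)^2\lesssim n^{-1}h^{-2d}\,2^{-2k(2d+1)}\,r_k^{d+1}.
$$
On $U_k$ we have $v_z=w_{r_k}$, and $\|w_{r_k}\|_{(k)}\lesssim r_k$. The third part therefore contributes $\lesssim\sum_kr_kY_k(z)$. This bound does not depend on $f$, and
$$
\mathbb E\sum_kr_kY_k(z)\lesssim h^{3/2}(nh^d)^{-1/2}\sum_k2^{-k(3d-1)/2}.
$$
Integrate over $\mathcal C$ as in (7), apply Markov's inequality, and add the error in (6). The unconditional case is the same, with $\mu'=\mu_n$ and no second part. ∎

### A.4 Proofs of the Main Results

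#### A.4.1 The Density Law and Its Rate

*Proof of Theorem 3.1.* By symmetry take $i=1$, and condition on $x_1=x$.

Suppose first that $x$ is a Lebesgue point. Then $\Delta\to0$ by dominated convergence. Since $\sqrt V$ is a norm of $\omega$, Proposition A.9, Lemma A.4 and (3) give
$$
V=C_{d,L}(tp(x))^{-\gamma}\bigl(1+O_P(\Delta+h)\bigr),\qquad\|b\|=O_P(h^{3/2}\Delta).\tag{14}
$$
As $t^{-\gamma}=h^3$, equation (2) gives (1).

Suppose next that $x\in\Omega$ and $p(x)=\infty$. Fix $\delta\in(0,1)$. Then $\mu(B(x,\delta h))/h^d\to\infty$ and $n\mu(B(x,\delta h))\to\infty$. By Chebyshev's inequality and Lemma A.8, the hypotheses of Corollary A.7 hold with $R=1$ and probability tending to one. Since $\delta$ is arbitrary, $V+\|b\|^2=o_P(h^3)$. This again gives (1).

Integrating the conditional probabilities over $x$ completes the proof. ∎

*Proof of Theorem 3.4.* Over the stated class, $p(x)$ lies in a compact subset of $(0,\infty)$ and $\mathrm{osc}(r)\lesssim r^\beta$. All constants in Lemma A.8 and Proposition A.9 are therefore uniform. Since $d-1/2>\beta$,
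$$
\Delta+h\lesssim h^\beta+(nh^d)^{-1/2}\asymp n^{-\beta/(2\beta+d)}.
$$
Also $Z=1+O_P((JD)^{-1/2})$. Combine (2) with (14), which also holds unconditionally, and solve for $p(x)$. ∎

#### A.4.2 Optimal Detection and the End of the Window

Under Assumption 3.1, the posterior probability that $x_i$ is an outlier is
$$
\pi_i=\frac{\rho}{\mathrm{vol}(\Omega)\,p(x_i)}.
$$
Let $\Theta(u)$ equal $0$, $1/2$ or $1$ according as $u$ is negative, zero or positive. Write $S_i=S_\tau(x_i)$.

Given the unlabeled samples and the networks, the labels are independent. The average over ordered pairs that defines the numerator of $\mathrm{AUROC}_n$ thus has conditional variance $O(1/n)$. Hence
$$
\mathrm{AUROC}_n=\frac1{\rho(1-\rho)n(n-1)}\sum_{i\ne j}(1-\pi_i)\pi_j\,\Theta(S_j-S_i)+o_P(1).
$$
With $\pi_i$ in place of $S_i$, the right side tends to $\mathrm{AUROC}^\star$, by the Neyman–Pearson lemma and the law of large numbers. For an unordered pair with $\pi_j\ge\pi_i$, this replacement increases the sum by $(\pi_j-\pi_i)\Theta(S_i-S_j)$. All quantities are bounded. Therefore both $\mathbb E|\mathrm{AUROC}_n-\mathrm{AUROC}^\star|$ and $\mathrm{AUROC}^\star-\mathbb E\,\mathrm{AUROC}_n$ equal
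$$
\frac{\mathbb E\bigl[(\pi_2-\pi_1)_+\,\Theta(S_1-S_2)\bigr]}{\rho(1-\rho)}+o(1).\tag{15}
$$

*Proof of Corollary 3.2.* The variables $Z_i$ and $1/Z_i$ are tight, uniformly in $J$. On the event $S_1\ge S_2$, Theorem 3.1 therefore gives $\pi_1\ge\pi_2(Z_2/Z_1)^{1/\gamma}-o_P(1)$. On that event,
$$
(\pi_2-\pi_1)_+\le\gamma^{-1}\pi_2\bigl(|\log Z_1|+|\log Z_2|\bigr)+o_P(1),
$$
and the error term may be taken to be at most one.

Let $N=JD\ge2$. The standard digamma and trigamma bounds give $|\mathbb E\log Z_i|\le2/N$ and $\mathrm{Var}(\log Z_i)\le2/N+4/N^2$. Hence $\mathbb E|\log Z_i|\le\sqrt{6/N}$. Each $Z_i$ is independent of $\pi_2$, and $\mathbb E\pi_2=\rho$. Substitute into (15) and use $2\sqrt6/3<2$. ∎

*Proof of Theorem 3.3.* Now $nh^d\asymp1$. Since $P\ne Q$ has a density, the pairs $(x,y)$ of Lebesgue points with $p(x)>p(y)$ have positive $\mu\otimes\mu$ measure. Fix such a pair and condition on $x_1=x$, $x_2=y$. By (15) and Fatou's lemma, it suffices to show that $\liminf\Pr(S_1>S_2)>0$.

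*A large error at $x$.* Suppose that $B(x,\delta h)$ contains exactly one other sample $x_j$, and that $\mathrm{dist}(x,x_j)\ge\delta h/2$. Let $\mathbf K$ be the kernel matrix and $\Phi=(I-\eta\mathbf K/n)^\tau$. Then $0\preceq\Phi\preceq I$ and $I-\Phi\preceq t\mathbf K/n$. With standard basis vectors $\mathbf e_i$ and $u=(\mathbf e_1-\mathbf e_j)/\sqrt2$,
$$
\|(I-\Phi)u\|^2\le u^\top(I-\Phi)u\le\frac tn\bigl(K(x,x)-K(x,x_j)\bigr)\le C\delta .
$$
Fix $\delta$ small. Then $\sqrt{\Phi_{11}}\ge\mathbf e_1^\top\Phi u\ge1/\sqrt2-\sqrt{C\delta}\ge1/2$.

The function $f=\chi_{\delta h/4}$ equals one at $x_1$ and vanishes at all other samples. So $\int f\,d\omega=\Phi_{11}\ge1/4$, while $\|f\|_{H^{s+1}}\lesssim(\delta h)^{-3/2}$. By (3), $V\ge c_1h^3$ for a constant $c_1>0$. A noncentral chi-square variable stochastically dominates the central one. The Paley–Zygmund inequality then gives $S_1\ge c_1h^3/2$ with probability at least $1/12$, given the data.

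*A small error at $y$.* Split $x_3,\dots,x_n$ into two halves. With probability bounded below, the first half has exactly one point in $B(x,\delta h)$, at distance at least $\delta h/2$ from $x$. By Lemma A.8, we can fix $R$ so large that, with probability bounded below, this happens and the first half also makes $\mu_n$ $(c,Rh,r_0)$-thick at $y$.

Next fix $\delta'>0$. Consider the event that the second half has no point in $B(x,\delta h)$ and at least $nh^d/\delta'$ points in $B(y,\delta'h)$. The two balls are disjoint for large $n$, both have mass of order $1/n$, and the required count is bounded. So this event also has probability bounded below, and it is independent of the first half.

On the intersection of these events, Corollary A.7 gives $\mathbb E[S_2\mid\text{data}]\le C\delta'h^3+o(h^3)$, with $C$ independent of $\delta'$. For small $\delta'$, Markov's inequality shows that $S_2\le c_1h^3/4$ except with conditional probability $1/24$. Thus $S_1-S_2\ge c_1h^3/4$ with probability bounded below. ∎

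#### A.4.3 Reversal for Mirrored Networks

*Proof of Theorem 3.5.* Let $P=\delta_{x_0}$, so that $\mu=\theta\,\mathrm{vol}+(1-\rho)\delta_{x_0}$ with $\theta=\rho/\mathrm{vol}(M)$.

For standard networks, Theorem 3.1 shows that $t^\gamma S_\tau$ tends to zero at inliers and stays away from zero, in probability, at outliers. Hence $\mathrm{AUROC}_n\to1$.

For mirrored networks, the residual is $-(I-\eta T_{\mu_n})^\tau\mathrm{id}$. Put $q=(I-\eta T_\mu)^\tau\mathrm{id}$. Both one-step operators are contractions for $\|\cdot\|_A$. A second-moment bound in Hilbert–Schmidt norm gives $\|T_{\mu_n}-T_\mu\|=O_P(n^{-1/2})$. The residual therefore differs from $-q$ by $O_P(tn^{-1/2})=O_P(t^{-2})$, uniformly on $M$. It suffices to prove that, for each fixed $\ell>0$,
$$
\|q(x_0)\|\asymp t^{-2}h^{-1},\qquad\sup_{y\notin B(x_0,\ell)}\|q(y)\|=O(t^{-2}).\tag{16}
$$
Indeed, with probability tending to one, every outlier outside $B(x_0,\ell)$ then scores below every inlier, and we can let $\ell\to0$.

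Let $f$ be a coordinate function. By rotation invariance, $Kf=\lambda f$ for some $\lambda>0$. Thus $v_z^0=f/(z+t\theta\lambda)$. The identity (13), with $\mu$ in place of $\mu_n$, gives
$$
v_z(x_0)=\frac{f(x_0)}{(z+t\theta\lambda)\bigl(1+t(1-\rho)G_{x_0}(x_0)\bigr)},\qquad
v_z(y)-v_z^0(y)=-t(1-\rho)\,G_y(x_0)\,v_z(x_0).
$$
Moreover,
$$
G_{x_0}(x_0)=\int\frac{dN_{x_0}(u)}{zu^{d+1}/\kappa+t\theta}.
$$
By (9), $h^{-1}G_{x_0}(x_0)\to c\,z^{-d/(d+1)}$ for each $z\in\mathcal C$, where $c>0$. All values of the integrand lie, together with $1$, in a sector of opening at most $3\pi/4$. Hence $|1+t(1-\rho)G_{x_0}(x_0)|\gtrsim th/|z|$. It follows that, for some $c'>0$,
$$
t^2h\,|v_z(x_0)|\lesssim|z|,\qquad t^2h\,v_z(x_0)\to c'f(x_0)\,z^{d/(d+1)}.
$$

We now use Cauchy's formula for the discrete iteration itself. In (7), replace $e^z$ by $(1+z/\tau)^\tau$, cut $\mathcal C$ at $\operatorname{Re}z=-3\tau/4$, and close it by a vertical segment. This contour encloses the spectra of $-tT_\mu$ and $-t\theta K$, which lie in $[-\tau/2,0]$. On the rays, $|1+z/\tau|^\tau\le e^{\operatorname{Re}z/4}$. On the closing segment, $|1+z/\tau|^2\le5/8$, so its contribution is exponentially small. Dominated convergence and Hankel's formula give
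$$
t^2h\,q(x_0)\to\frac{c'x_0}{2\pi i}\int_{\mathcal C}e^zz^{d/(d+1)}dz=\frac{c'x_0}{\Gamma(-d/(d+1))}\ne0 .
$$
This is the first part of (16).

For $y\notin B(x_0,\ell)$, the term $v_z^0$ contributes $(1-\eta\theta\lambda)^\tau f(y)$, which is exponentially small. Lemma A.5 gives $|G_y(x_0)|\lesssim|z|^{2d+3}t^{-2}$. The remaining contribution is therefore $O(t^{-3}h^{-1})=o(t^{-2})$. This proves the second part of (16). ∎
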